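# Minimax analysis of sparse linear estimation with an unknown weight matrix, with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear systems observed through $n$ i.i.d. bounded rank-one samples, when the residual is weighted by the inverse of an unknown feature covariance $C\succeq\nu I$. In reinforcement learning this loss is the projected Bellman error. We determine how its minimax rate depends on $\nu$. Take $d\ge7$ features of joint Euclidean norm at most one, and $\nu\le1/(20d)$. Suppose the system has an $s$-sparse solution, in a known set with bounded residuals, whose Bellman error is at most $\varepsilon$. Up to a factor of order $\ln^2(nd)$, the minimax squared loss is

$$\min\left\{1,\ \frac{\sqrt{s\min(d,n)}}{n}\Big(1+\frac1{n\nu}\Big),\ \varepsilon^2+\frac dn\right\}.$$

So the eigenvalue cannot be eliminated in general, but the sample size it demands grows as $\nu^{-1/2}$, where earlier bounds require $\nu^{-1}$. When $\varepsilon=0$, truncation eliminates it. For solutions of bounded $\ell_1$-norm and $n\le d$, a convex estimator improves the earlier bound by a factor of $\sqrt n$, and this is optimal, both up to logarithms. The lower bounds hold for off-policy value prediction with any discount factor in $[1/2,1)$.

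# Chapter 1. Introduction

Section 1.1 defines the problem, and Section 1.2 presents the results and the ideas behind them. Section 1.3 explains our modelling choices, and Section 1.4 is a guide to the rest of the text.

## 1.1 Problem statement

Let $(\varphi,\psi,R)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a random triple. It takes values in a known set $\mathcal Z$ on which $\|\varphi\|_2\le1$, $\|\psi\|_\infty\le2$ and $|R|\le1$. Put

$$A=\mathbb E[\varphi\psi^\top],\qquad b=\mathbb E[\varphi R],\qquad C=\mathbb E[\varphi\varphi^\top].$$

We assume $C\succeq\nu I$ for some $\nu>0$, which forces $\nu\le1/d$. Given $n\ge3$ independent copies of the triple, we want a vector with small loss

$$L(\theta)=\|A\theta-b\|_{C^{-1}},\qquad\text{where }\|v\|_M^2=v^\top Mv.$$

Write $u_\theta=R-\psi^\top\theta$. Then $L(\theta)$ is the $L^2$-norm of the projection of $u_\theta$ onto the linear functions of $\varphi$. Projecting onto all functions of $\varphi$ gives the larger quantity

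$$B(\theta)=\big\|\mathbb E[u_\theta\mid\varphi]\big\|_{L^2}.$$

An *$s$-sparse model*, for $1\le s\le d$, is a pair $(\mathcal Z,\Theta)$. Here $\Theta$ is a non-empty compact set of vectors with at most $s$ non-zero entries, and $|u_\theta|\le3$ on $\mathcal Z$ for all $\theta\in\Theta$. The choice $s=d$ imposes no sparsity.

We consider two minimax risks, both of the form

$$\sup_{(\mathcal Z,\Theta)}\ \inf_{\hat\theta}\ \sup_{\text{laws on }\mathcal Z\text{ with }C\succeq\nu I}\ \mathbb E\big[L(\hat\theta)^2\big].$$

- In $\mathcal R(\varepsilon)$ the system is *consistent*: some $\theta^*\in\Theta$ has $A\theta^*=b$ and $B(\theta^*)\le\varepsilon$. The second condition is vacuous for $\varepsilon\ge3$.
- In $\mathcal R'(\varepsilon)$ the system may be *inconsistent*, and we require only $\min_\Theta L\le\varepsilon$.

The estimator may know the model, $\nu$ and $\varepsilon$, and may return any vector in $\mathbb R^d$.

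## 1.2 Goals and contributions

Ávila Pires (2011) analyzed $\ell_1$-penalized estimators that use a fixed weight matrix $M$. The ideal choice $M=C^{-1}$ is unavailable. In value prediction, the choice $M=I$ gives squared loss of order $1/(n\nu)$ for a consistent system with $\|\theta^*\|_1\le1$. That bound is vacuous whenever $n\le d$.

The thesis asks whether the eigenvalue can be eliminated. Its closing questions ask how $M$ should be chosen from data, whether a suitable truncation exists, and what lower bounds hold. We answer these questions for the models above.

### 1.2.1 Bounds

Throughout, $c$ and $c'$ are positive absolute constants whose values may change, and $\wedge,\vee$ denote minimum and maximum. Let

$$a=\frac{\sqrt{s(d\wedge n)}}n,\qquad\kappa=1+\frac1{n\nu},\qquad r_\star=\min\Big\{1,\ \kappa a,\ \varepsilon^2+\frac dn\Big\}.$$

**Theorem 1.2.1.** *Let $d\ge7$, $0<\nu\le1/(20d)$ and $\varepsilon\ge0$. Then*

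$$c\,r_\star\le\mathcal R(\varepsilon)\le c'\ln^2(nd)\,r_\star.$$

*The same bounds hold for $\mathcal R'(\varepsilon)$, with $\min\{1,\kappa(\varepsilon^2+a)\}$ in place of $r_\star$.*

Consider a consistent system with no assumption on $B$. Up to logarithmic factors, the number of observations that is necessary and sufficient for a small loss $t$ is

$$\frac{\sqrt{sd}}{t^2}+\min\left\{\frac{(sd)^{1/4}}{t\sqrt\nu},\ \Big(\frac{\sqrt s}{t^2\nu}\Big)^{2/3}\right\}.\tag{1.1}$$

The earlier bound asks for $1/(t^2\nu)$ observations.

If $\varepsilon\le t/2$, about $d/t^2$ observations suffice whatever $\nu$ is. Once $t$ falls below a constant multiple of $\varepsilon$, the eigenvalue becomes unavoidable.

We also prove an oracle inequality for a convex $\ell_1$-penalized estimator. For a consistent system with $\|\theta^*\|_1\le1$ and $n\le d$, its squared loss is

$$\tilde O\Big(\frac1{n^{3/2}\nu}\Big).\tag{1.2}$$

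This is optimal up to logarithms whenever it is below one. For $\nu$ of order $1/d$, it becomes informative at about $d^{2/3}$ observations.

### 1.2.2 Analysis

The upper bounds have a deterministic step and a stochastic step. A sample of size $n$ determines $C+\tau I$ within a constant factor when $\tau\approx1/n$. We weight by the inverse of that estimate, which distorts the squared loss by about $\kappa$. We then estimate the weighted squared loss by multiplying residuals from two independent parts of the sample. This removes the bias that comes from squaring.

The main work is to show that the whole distortion $\kappa$ must be paid, even for a consistent system with invertible $A$. Two devices do this.

1. Rare observations lie in a random hyperplane that narrowly misses the origin. Until there are about as many of them as dimensions, the offset affects only one chi-square variable.
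2. Frequent observations with tiny features cancel the visible part of the rare observations' mean.

Together they create a direction of very small variance that carries a large residual, and that the sample does not reveal.

## 1.3 Motivation

The weight $C^{-1}$ makes the loss invariant to linear changes of the features $\varphi$. It also controls the parameter error. Let $\Lambda$ be the smallest singular value of $C^{-1/2}AC^{-1/2}$. If $A\theta^*=b$, then

$$L(\theta)\ge\Lambda\|\theta-\theta^*\|_C.\tag{1.3}$$

We bound residuals rather than coefficients because the natural prior knowledge in value prediction is a bound on the values. Sparse models also include ordinary, dense value prediction as the case $s=d$.

## 1.4 Organization

Chapter 2 states the results for linear estimation. Chapter 3 transfers them to reinforcement learning and compares them with earlier work. Chapter 4 lists open questions. Appendix A discusses computation, and Appendix B contains all proofs.

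# Chapter 2. Core results

Section 2.1 reduces the loss of two estimators to a few error terms. Section 2.2 bounds those terms and introduces a third, truncated estimator. Section 2.3 gives the lower bounds.

**Definition 2.0.1.** *Fix $\delta\in(0,1)$, and let $m=\lfloor n/3\rfloor$, $\ell=\ln(12d/\delta)$ and $\tau=10\ell/m$. Take three disjoint parts of the sample, each of size $m$. For $k=0,1,2$, let $P_k$ be the average over part $k$, and let $\hat A_k,\hat b_k,\hat C_k$ be the corresponding estimates. Define*

$$M=(\hat C_0+\tau I)^{-1},\qquad L_M(\theta)=\|A\theta-b\|_M,$$

$$\hat q(\theta)=(\hat A_1\theta-\hat b_1)^\top M(\hat A_2\theta-\hat b_2).$$

Let $P$ denote expectation over a fresh observation, and let $\|u\|_\infty$ be the supremum of $|u|$ on $\mathcal Z$. For a bounded function $u$ on $\mathcal Z$, put

$$g(u)=M^{1/2}P[\varphi u],\qquad g_k(u)=M^{1/2}P_k[\varphi u],\qquad\Delta_k(u)=g_k(u)-g(u).$$

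Thus $L_M(\theta)=\|g(u_\theta)\|_2$ and $\hat q(\theta)=\langle g_1(u_\theta),g_2(u_\theta)\rangle$. We will use the identity

$$\langle g_1(u),g_2(u')\rangle-\langle g(u),g(u')\rangle=\langle g_1(u),\Delta_2(u')\rangle+\langle\Delta_1(u),g(u')\rangle.\tag{2.1}$$

## 2.1 Deterministic analysis

Let $z_0=R$, and let $z_j=\psi_j$ for $1\le j\le d$. Define

$$G_{ij}=\langle g(z_i),g(z_j)\rangle,\qquad\hat G_{ij}=\langle g_1(z_i),g_2(z_j)\rangle,\qquad\Delta_G=\max_{i,j}|\hat G_{ij}-G_{ij}|.$$

The function $\hat q$ need not be convex. We therefore take a positive semidefinite matrix $\tilde G$ nearest to $\hat G$ in the entrywise maximum norm. With $x_\theta=(1,-\theta)$ and $\lambda>0$, the penalized estimator is

$$\hat\theta_{\rm pen}\in\arg\min_{\theta\in\mathbb R^d}\Big\{(x_\theta^\top\tilde Gx_\theta)^{1/2}+\lambda\|\theta\|_1\Big\}.$$

**Lemma 2.1.1.** *If $\lambda^2\ge2\Delta_G$, then for every $\theta\in\mathbb R^d$,*

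$$L_M(\hat\theta_{\rm pen})\le L_M(\theta)+2\lambda(1+\|\theta\|_1).$$

In a sparse model we minimize $\hat q$ itself, and let $\hat\theta_{\rm sp}\in\arg\min_\Theta\hat q$.

**Lemma 2.1.2.** *Let $0\le\alpha\le\alpha'$. Suppose that every $u=u_\theta$ with $\theta\in\Theta$ satisfies*

$$|\langle g(u),\Delta_1(u)\rangle|\le\alpha\|g(u)\|_2,\quad|\langle g_1(u),\Delta_2(u)\rangle|\le\alpha\|g_1(u)\|_2,\quad\|\Delta_1(u)\|_2\le\alpha'.$$

*Then $L_M(\hat\theta_{\rm sp})^2\le3\min_\Theta L_M^2+12\alpha\alpha'$.*

## 2.2 Stochastic analysis

### 2.2.1 Estimated weight matrix

The first lemma measures the cost of replacing $C^{-1}$ by $M$. Put $K=1+2\sqrt{\tau/\nu}$, so that $K^2\le c\,\ell\kappa$.

**Lemma 2.2.1.** *There are a number $w\in(0,1]$ and an event $\mathcal E$ of probability at least $1-\delta/2$ on which*

$$M^{1/2}CM^{1/2}\preceq2I,\qquad M^{1/2}\hat C_kM^{1/2}\preceq3I\quad(k=1,2),\qquad wL_M\le L\le KwL_M.$$

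A single vector $M^{1/2}\varphi$ can be very long. On $\mathcal E$, the errors still have Gaussian tails.

**Lemma 2.2.2.** *Let $k\in\{1,2\}$ and $x>0$.*

*(i) Let $u$ be a fixed bounded function, and let $v\in\mathbb R^d$ depend only on the parts before part $k$. Then*

$$\mathbb P\big(\mathcal E\text{ and }|\langle v,\Delta_k(u)\rangle|>x\|v\|_2\|u\|_\infty\big)\le2e^{-mx^2/20}.$$

*(ii) Let $W$ be a fixed linear space of bounded functions. Let $H\subseteq\mathbb R^d$ be a subspace that depends only on the earlier parts, with $\dim W+\dim H\le h$. Then on $\mathcal E$, outside an event of probability at most $2\cdot9^he^{-mx^2/20}$,*

$$|\langle v,\Delta_k(u)\rangle|\le2x\|v\|_2\|u\|_\infty\qquad\text{for all }v\in H,\ u\in W.$$

These lemmas give two oracle inequalities. Neither assumes consistency, and neither estimator uses $\nu$.

**Theorem 2.2.3** ($\ell_1$-penalized estimation). *With $\lambda=8\tau^{1/4}$, with probability at least $1-\delta$,*

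$$L(\hat\theta_{\rm pen})\le K\inf_{\theta\in\mathbb R^d}\Big\{L(\theta)+16\tau^{1/4}(1+\|\theta\|_1)\Big\}.$$

The leading constant $K$ tends to one as $n$ grows. For $n\le d$ we have $n\nu\le1$, and the theorem gives (1.2).

**Theorem 2.2.4** (Sparse estimation). *In an $s$-sparse model, with probability at least $1-\delta$,*

$$L(\hat\theta_{\rm sp})^2\le K^2\Big(3\min_\Theta L^2+c\,\ell a\Big).$$

### 2.2.2 Truncation

The third estimator truncates the functions against which the residual is tested. Let $\mathcal F$ consist of the linear functions of $\varphi$, clipped to $[-1,1]$. With $P_n$ the average over the whole sample, let

$$\hat\theta_{\rm tr}\in\arg\min_{\theta\in\Theta}\ \sup_{f\in\mathcal F}P_n\Big[\tfrac13fu_\theta-\tfrac18f^2\Big].$$

**Theorem 2.2.5** (Truncated estimation). *In an $s$-sparse model, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(\hat\theta_{\rm tr})^2\le36\min_\Theta B^2+c\,\frac{d\ln n+\ln(1/\delta)}n.$$

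The eigenvalue has disappeared. In exchange, $B$ has replaced $L$ on the right, and $d/n$ has replaced $a$. By Theorem 1.2.1, any bound free of $\nu$ must make both changes.

## 2.3 Lower bounds

A *carrier* is a random vector $U\in\mathbb R^D$ whose law depends on a hidden random unit vector $\beta$, and which satisfies $\mathbb E[U\mid\beta]=\mu\beta$. A law of $(U_1,\dots,U_k)$ is *sign-symmetric* if changing the sign of any one $U_i$ preserves it. In the next lemma, the $k$ draws share one $\beta$ and are independent given $\beta$.

**Lemma 2.3.1.** *Let $D\ge4$ and $0<\mu\le1$. There are two carriers with $\|U\|_2^2\le4+\mu^2$ and the following properties.*

*(i) The* cube carrier *has $\mathbb E[(\beta^\top U)^2\mid\beta]\le\mu^2+1/D$. For every $k$, the law of $k$ draws is within total variation $k\mu^2\sqrt D$ of a sign-symmetric law.*

*(ii) The* flat carrier *has $\beta^\top U=\mu$ almost surely. For $k\le D/2$, the law of $k$ draws is within total variation $k(\mu^2\sqrt D+e^{-D/2})$ of a sign-symmetric law.*

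The flat carrier has no noise in the direction of its mean. Even so, for up to $D/2$ draws it hides that mean about as well as the cube carrier does. This is the source of the factor $\kappa$.

**Theorem 2.3.2** (Consistent systems). *Under the conditions of Theorem 1.2.1, there are an $s$-sparse model and a family of laws on it with the following properties.*

1. *Every law has $C\succeq\nu I$, $\Lambda^2\ge c\,r_\star$, and a solution $\theta^*\in\Theta$ with $B(\theta^*)\le\varepsilon$.*
2. *Every estimator has $\mathbb E\|\hat\theta-\theta^*\|_C^2\ge1/400$ under some law of the family.*

*If $s=1$, then $\|\theta^*\|_1=1$, and under some law $\|\hat\theta-\theta^*\|_C^2\ge1/100$ with probability at least $1/4$.*

By (1.3), the case $s=1$ shows that (1.2) is optimal up to logarithms. The last result shows that $\kappa$ must also multiply the loss of the best vector.

**Proposition 2.3.3** (Inconsistent systems). *Under the same conditions, $\mathcal R'(\varepsilon)\ge c\min\{1,\kappa\varepsilon^2\}$.*

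# Chapter 3. Applications to reinforcement learning

We cast value prediction as linear estimation in Section 3.1, draw consequences in Section 3.2, and discuss earlier work in Section 3.3.

## 3.1 Formulation

A target policy defines a Markov reward process with discount factor $\gamma\in[0,1)$ and rewards in $[-1,1]$. Its states may be state-action pairs. We know a feature map $\phi$ with $\|\phi(x)\|_2\le1$, and write $V_\theta=\phi^\top\theta$.

We observe i.i.d. transitions $(X,R,X')$, where $X\sim\rho$ and $(R,X')$ follows the process. The problem is off-policy because $\rho$ need not be stationary. Set

$$\varphi=\phi(X),\qquad\psi=\phi(X)-\gamma\phi(X'),\qquad\Theta=\Big\{\theta:\|\theta\|_0\le s,\ \sup_x|V_\theta(x)|\le1\Big\}.$$

This is an $s$-sparse model. The loss $L$ is the projected Bellman error, and a solution of $A\theta=b$ is a temporal difference (TD) fixed point. If $T$ is the Bellman operator, then $B(\theta)\le\|TV_\theta-V_\theta\|_\rho$.

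**Corollary 3.1.1.** *All upper bounds of Chapter 2 hold for value prediction, with the Bellman error in place of $B$. For every $\gamma\in[1/2,1)$, so do Theorem 1.2.1, Theorem 2.3.2 and Proposition 2.3.3, with the worst case taken over feature maps. When $\varepsilon=0$, the true value function in Theorem 2.3.2 is $V_{\theta^*}$.*

## 3.2 Consequences

The first consequence locates the sample size at which the fixed point becomes learnable.

**Corollary 3.2.1.** *Assume the conditions of Theorem 1.2.1 and $\gamma\ge1/2$. Consider the value prediction problems defining $\mathcal R(\varepsilon)$ that also satisfy $\Lambda\ge\Lambda_0>0$. On all of them, a suitable estimator has*

$$\mathbb E\|V_{\hat\theta}-V_{\theta^*}\|_\rho^2\le c'\ln^2(nd)\,r_\star/\Lambda_0^2.$$

*If $\Lambda_0^2\le c\,r_\star$, the minimax value of this error is at least $1/400$.*

With no assumption on the Bellman error and small $\Lambda_0$, the threshold is therefore (1.1) with $t=\Lambda_0$, up to logarithms. For a dense parameter and constant $\Lambda_0$, it is $\sqrt{d/\nu}$.

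*Remark 3.2.2 (about knowing $C$).* The eigenvalue is the price of not knowing $C$. Suppose that $C$ is known, the system is consistent and $\|\theta^*\|_1\le1$. Minimize $\|\hat A\theta-\hat b\|_{C^{-1}}$ over the unit $\ell_1$-ball. The triangle inequality gives

$$L(\hat\theta)\le2\|C^{-1/2}(\hat A-A)\|_F+2\|C^{-1/2}(\hat b-b)\|_2.$$

Since $\mathbb E\|C^{-1/2}\varphi\|_2^2=d$, we get $\mathbb E L(\hat\theta)^2\le36d/n$ for every $\nu$. When $C$ is unknown, $d=7$ and $\nu\le n^{-2}$, the minimax risk stays above a constant.

*Remark 3.2.3 (about misspecification).* If the true value function is $V_{\theta^*}$ with $\theta^*\in\Theta$, no eigenvalue condition is needed. The existence of a bounded TD fixed point is strictly weaker, even when $A$ is invertible. In that case, no sample size independent of $\nu$ brings the worst-case projected error below a constant multiple of $\varepsilon\wedge1$.

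## 3.3 Related work

The closest works are Ávila Pires (2011) and Ávila Pires and Szepesvári (2012). They introduced the separation into deterministic and stochastic steps, and Lemma 2.1.1 uses their argument for the unsquared loss. With $M=I$, their oracle inequalities have leading constant $\sqrt{\lambda_{\max}(C)/\lambda_{\min}(C)}$ and a remainder of order $1/\sqrt{n\nu}$.

On-policy, the bound of Lazaric et al. (2010) contains an inverse eigenvalue. The in-sample bound of Ghavamzadeh et al. (2011) for Lasso-TD does not, but it relies on a contraction that is absent off-policy. Geist et al. (2012) control the unweighted $\ell_\infty$-norm of the residual. Hao et al. (2021) obtain a logarithmic dependence on $d$ by assuming sparse structure in the dynamics. Our lower bound shows that a sparse value function alone does not give this.

For off-policy least-squares TD, Perdomo et al. (2023) give bounds in terms of $\Lambda$ and the leverage $\sup_x\|\phi(x)\|_{C^{-1}}^2$. The leverage can be as large as $1/\nu$. Amortila et al. (2026, Appendix E) analyze a norm-constrained loss minimizer, and their rates still depend on the inverse smallest eigenvalue of the covariance. Amortila et al. (2023) determine optimal approximation factors for the value error in the limit of infinite data. To our knowledge, the finite-sample dependence on $\nu$ had not been characterized.

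The ingredients of our estimators have precedents:

- Removing bias with independent samples goes back to split-sample instrumental variables (Angrist and Krueger, 1995). Hansen and Kozbur (2014) combine a jackknife version with ridge regularization.
- The semidefinite projection is that of Datta and Zou (2017).
- The truncated estimator combines the min–max objective of Antos et al. (2008), see also Dikkala et al. (2020), with the truncation of Györfi et al. (2002). Its analysis uses offset symmetrization (Liang et al., 2015).

The $\sqrt d$ detection threshold behind the cube carrier is standard. It appears for many weak instruments (Mikusheva and Sun, 2022) and for explained variance (Verzelen and Gassiat, 2018). Kong and Valiant (2018) show that detecting a linear signal under an unrestricted covariance needs order $d$ samples. The flat carrier is a quantitative counterpart of that result. Cancelling a mean with rare observations goes back to Bahadur and Savage (1956). What is new here is the rate, and the construction showing that the detection threshold and the cost of the unknown covariance multiply.

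# Chapter 4. Conclusion

We determined, up to logarithmic factors, the minimax rate of sparse and dense linear estimation with an unknown weight matrix. One of two estimators always attains it. The first weights by a lightly regularized inverse covariance, and the second truncates its test functions. The rate is the same for off-policy value prediction with $\gamma\ge1/2$.

## 4.1 Future work

1. What is the rate over the whole $\ell_1$-ball when $n>d$? For that class we proved matching bounds only when $n\le d$.
2. Can the rates of Theorems 2.2.4 and 2.2.5 be attained in polynomial time?
3. In our hard instances, next states lie outside the support of $\rho$. Does the lower bound persist under bounded density ratios?
4. Which logarithmic factors are necessary, and can $\tau$ be chosen independently of $\delta$?

# Appendix A. Algorithmic considerations

Computing $\hat\theta_{\rm pen}$ takes one matrix inversion, a semidefinite program for $\tilde G$, and a second-order cone program. All have size polynomial in $d$.

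We make no efficiency claim for the other two estimators. The estimator $\hat\theta_{\rm sp}$ searches over supports, and the inner maximization defining $\hat\theta_{\rm tr}$ is not concave. Choosing between them in Theorem 1.2.1 uses $\nu$ and $\varepsilon$.

# Appendix B. Proofs

## B.1 Deterministic analysis

*Proof of Lemma 2.1.1.* The matrix $G$ is positive semidefinite. So every entry of $\tilde G-G$ is at most $2\Delta_G$ in absolute value. Put $\hat L(\theta)=(x_\theta^\top\tilde Gx_\theta)^{1/2}$. Since $L_M(\theta)^2=x_\theta^\top Gx_\theta$,

$$|\hat L(\theta)-L_M(\theta)|\le\sqrt{2\Delta_G}\,\|x_\theta\|_1\le\lambda(1+\|\theta\|_1).$$

Apply this at $\hat\theta_{\rm pen}$, use its optimality, and apply it again at $\theta$. □

*Proof of Lemma 2.1.2.* On $\Theta$ we have $\|g_1(u_\theta)\|_2\le L_M(\theta)+\alpha'$. So (2.1) gives

$$|\hat q-L_M^2|\le2\alpha L_M+\alpha\alpha'\le\tfrac12L_M^2+3\alpha\alpha'.$$

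Hence, for every $\theta\in\Theta$,

$$\tfrac12L_M(\hat\theta_{\rm sp})^2-3\alpha\alpha'\le\hat q(\hat\theta_{\rm sp})\le\hat q(\theta)\le\tfrac32L_M(\theta)^2+3\alpha\alpha'.\qquad\square$$

## B.2 Stochastic analysis

*Proof of Lemma 2.2.1.* We use the matrix Bernstein inequality (Tropp, 2012). Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le r$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2rx/3}\Big).$$

Let $C_\tau=C+\tau I$ and $Y_i=C_\tau^{-1/2}(\varphi_i\varphi_i^\top-C)C_\tau^{-1/2}$. We may take $r=1/(\nu+\tau)$ and $v=mr$. Take $x=m\eta$ with $\eta=\frac12\sqrt{\tau/(\nu+\tau)}\le\frac12$. The bound is then at most $2de^{-m\tau/10}=\delta/6$. So the event $\mathcal E$ on which

$$(1-\eta)C_\tau\preceq\hat C_k+\tau I\preceq(1+\eta)C_\tau\qquad(k=0,1,2)$$

has probability at least $1-\delta/2$. The first two claims follow.

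Next, $C_\tau^{-1}\preceq C^{-1}\preceq(1+\tau/\nu)C_\tau^{-1}$. On $\mathcal E$ this gives

$$(1-\eta)L_M^2\le L^2\le(1+\eta)(1+\tau/\nu)L_M^2.$$

Take $w=\sqrt{1-\eta}$. With $y=\sqrt{\tau/\nu}$,

$$\frac{1+\eta}{1-\eta}(1+y^2)\le(1+4\eta)(1+y^2)=1+y^2+2y\sqrt{1+y^2}\le(1+2y)^2=K^2.\qquad\square$$

For the next proofs, note that for a uniform sign $\epsilon$ and real numbers $\eta,y,y'$,

$$\mathbb E\exp\big(\eta\epsilon(y-y')-\eta^2(y^2+y'^2)\big)\le1.\tag{B.1}$$

This follows from $\cosh z\le e^{z^2/2}$.

*Proof of Lemma 2.2.2.* (i) Condition on the earlier parts, and normalize so that $\|v\|_2=\|u\|_\infty=1$. Let $Y=\langle v,M^{1/2}\varphi\rangle u$. Jensen's inequality with an independent copy of part $k$, followed by (B.1), gives

$$\mathbb E\exp\big(\eta m(P_k-P)Y-\eta^2m(P_k+P)Y^2\big)\le1.$$

On $\mathcal E$ we have $(P_k+P)Y^2\le5$. Take $\eta=\pm x/10$ and apply Markov's inequality.

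(ii) The unit balls of $H$ and $W$ have $1/4$-nets with at most $9^h$ pairs of points. The norm of a bilinear form is at most twice its largest absolute value on such pairs. Apply (i) to each pair. □

*Proof of Theorem 2.2.3.* We have $\|z_j\|_\infty\le2$. On $\mathcal E$, Cauchy–Schwarz gives

$$\|g(u)\|_2\le\sqrt2\|u\|_\infty,\qquad\|g_k(u)\|_2\le\sqrt3\|u\|_\infty.\tag{B.2}$$

For every pair $(z_i,z_j)$, apply Lemma 2.2.2(i) with $x=2\sqrt\tau$ to both terms on the right of (2.1). The total failure probability is at most $4(d+1)^2e^{-2\ell}\le\delta/2$. Outside these failures, on $\mathcal E$,

$$\Delta_G\le4(\sqrt3+\sqrt2)x\le26\sqrt\tau\le\lambda^2/2.$$

Lemmas 2.1.1 and 2.2.1 finish the proof. □

*Proof of Theorem 2.2.4.* For each support $S$ of size $s$, let $W_S$ be the span of $z_0$ and the $z_j$ with $j\in S$. Its dimension is at most $2s$, and there are at most $d^s$ supports. Apply Lemma 2.2.2(ii) with $W=W_S$ three times:

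- with $k=1$ and $H=g(W_S)$, taking $x=c\sqrt{s\ell/m}$;
- with $k=2$ and $H=g_1(W_S)$, taking the same $x$;
- with $k=1$ and $H=\mathbb R^d$, taking $x=c\sqrt{d\ell/m}$.

For large enough $c$, the total failure probability is at most $\delta/2$. By (B.2), we also have $\|\Delta_k(u_\theta)\|_2\le12$ on $\mathcal E$ for $\theta\in\Theta$. So Lemma 2.1.2 applies with

$$\alpha=c'\big(1\wedge\sqrt{s\ell/m}\big),\qquad\alpha'=c'\big(1\wedge\sqrt{d\ell/m}\big).$$

Since $\alpha\alpha'\le c\,\ell a$, Lemma 2.2.1 gives the result. □

*Proof of Theorem 2.2.5.* Put $v_\theta=u_\theta/3$. Let $\mathcal H$ consist of the functions $f^2$ and $fv_\theta$, with $f\in\mathcal F$ and $\theta\in\Theta$. Each such function $h$ satisfies $h^2\le f^2\le1$.

*A cover.* Fix $2n$ points, and round the values of $f\in\mathcal F$ there down to a grid of step $1/(2n)$. The result is determined by the position of the coefficient vector relative to at most $2n(4n+1)$ hyperplanes in $\mathbb R^d$. So there are at most $(cn^2)^d$ results. The functions $v_\theta$ lie in the unit ball of a normed space of dimension at most $d+1$. Hence, on these points, $\mathcal H$ has a $1/n$-cover in the maximum norm, with values in $[-1,1]$ and size at most $\mathcal N=n^{cd}$.

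*A uniform bound.* Let $\eta=1/40$. For either choice of sign, let

$$Y=\sup_{h\in\mathcal H}\big[\pm(P_n-P)h-\eta(P_n+P)h^2\big].$$

Introduce an independent sample by Jensen's inequality, and swap paired observations at random. Passing to the cover changes the exponent by at most $2\eta+4\eta^2$. Summing (B.1) over the cover gives $\mathbb Ee^{\eta nY}\le2\mathcal N$. Put $\xi=40\ln(4\mathcal N/\delta)/n$. With probability at least $1-\delta$,

$$|(P_n-P)h|\le\eta(P_n+P)h^2+\xi\qquad\text{for all }h\in\mathcal H.\tag{B.3}$$

In particular, $Pf^2\le2P_nf^2+2\xi$ and $P_nf^2\le2Pf^2+2\xi$.

*The comparison.* Let $\theta$ minimize $B$ on $\Theta$, and write $B_*=B(\theta)$. Then

$$P[fv_\theta]\le\tfrac13B_*\sqrt{Pf^2}\le\eta Pf^2+2B_*^2.$$

By (B.3), $P_n[fv_\theta]\le\frac18P_nf^2+2\xi+2B_*^2$ for every $f$. By optimality, the same holds for $\hat v=v_{\hat\theta_{\rm tr}}$. Using (B.3) again,

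$$P[f\hat v]\le\big(\tfrac18+\eta\big)P_nf^2+\eta Pf^2+3\xi+2B_*^2\le\tfrac12Pf^2+4\xi+2B_*^2.$$

Let $f_0$ be the projection of $\hat v$ onto the linear functions of $\varphi$, and let $f$ be $f_0$ clipped to $[-1,1]$. Since $|\hat v|\le1$, clipping does not increase the distance to $\hat v$. Therefore

$$\tfrac19L(\hat\theta_{\rm tr})^2=P\hat v^2-P(\hat v-f_0)^2\le2P[f\hat v]-Pf^2\le8\xi+4B_*^2.\qquad\square$$

## B.3 Lower bounds

*Proof of Lemma 2.3.1.* (i) Let $\beta$ be uniform on $\{\pm D^{-1/2}\}^D$. On the same cube, give $U$ the density $\prod_j(1+\mu D\beta_jU_j)$ relative to the uniform law. Its coordinates are independent with means $\mu\beta_j$, which gives the moment claims.

The chi-square divergence of $k$ draws from the uniform law satisfies

$$1+\chi^2=\Big(\frac{(1+\mu^2)^k+(1-\mu^2)^k}2\Big)^D\le e^{Dk^2\mu^4/2}.$$

The Kullback–Leibler divergence is at most $\ln(1+\chi^2)$. Pinsker's inequality now gives the claim.

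(ii) Let $\beta$ be uniform on the unit sphere, and let $U=\mu\beta+Y$. Here $Y$ has the law $N(0,(I-\beta\beta^\top)/D)$, conditioned on $\|Y\|_2\le2$. Then $Y$ is symmetric and orthogonal to $\beta$, which gives the claims about $U$.

By Gaussian concentration, the conditioning event fails with probability at most $e^{-D/2}$. So dropping the conditioning costs at most $ke^{-D/2}$ in total variation. We compare the unconditioned law with its version for $\mu=0$, which is sign-symmetric.

Let $\mathbf U$ be the matrix with rows $U_1,\dots,U_k$. Both laws are invariant under right multiplication by orthogonal matrices. Under either law, $\mathbf U$ is therefore distributed as $(\mathbf U\mathbf U^\top)^{1/2}[I_k\ 0]\,O$, with $O$ an independent Haar matrix. It suffices to compare the Gram matrices.

We have

$$D\,\mathbf U\mathbf U^\top=W+D\mu^2\mathbf 1\mathbf 1^\top,$$

where $W$ is the Gram matrix of $k$ independent standard Gaussian vectors in $\mathbb R^{D-1}$. The law of $W$ is invariant under orthogonal conjugation. So we may replace $\mathbf 1$ by $\sqrt k$ times the last coordinate vector. The perturbation then adds $Dk\mu^2$ to $W_{kk}$ and changes nothing else.

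Split the last Gaussian vector into its projection onto the span of the others and the orthogonal remainder. This writes $W_{kk}$ as a function of the other entries plus a $\chi^2_{D-k}$ variable independent of them.

For $r\ge2$, the $\chi^2_r$ density is unimodal and at most $1/\sqrt{2r}$. Indeed, its maximum is $1/2$ for $r=2$, and at most $1/(2\sqrt{\pi(r-2)})$ for $r\ge3$ by Stirling's formula. Shifting a unimodal density by $x$ changes it in total variation by at most $x$ times its maximum. Since $D-k\ge D/2\ge2$, the distance is at most $Dk\mu^2/\sqrt D=k\mu^2\sqrt D$. □

*Proof of Theorem 2.3.2.*

**Step 1: sizes.** Let

$$J=\min\{s,n,\lfloor d/7\rfloor\},\quad N=n/J,\quad D=\min\{\lfloor d/J\rfloor-3,\lfloor4N\rfloor\},\quad\omega=50J\nu.$$

Then $N\ge1$, $4\le D\le4N$, $D\ge(d\wedge n)/(2J)$ and $J\ge(s\wedge n)/14$. Together with $\nu\le1/(20d)$, these give

$$\frac{\sqrt D}N\ge\frac{a\wedge1}6,\qquad\frac DN\ge\frac{d\wedge n}{2n},\qquad\omega\le\frac{5J}{2d}\le\frac12\wedge\frac5{2D}.\tag{B.4}$$

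Split the coordinates into $J$ blocks, each of size $\lfloor d/J\rfloor$ or $\lceil d/J\rceil$. A block has one *leading* coordinate and $d_1\le d/J$ others. Among the others, reserve two coordinate vectors $e_+,e_-$, and $D$ further coordinates for a carrier.

Block $j$ has an unknown sign $\sigma_j$ and its own hidden vector $\beta_j$. The vector $\theta^*$ equals $\sigma_j$ at the leading coordinate of block $j$, and is zero elsewhere. Let $\Theta$ be the set of these $2^J$ vectors.

Let $\mathcal Z$ consist of the triples with $\varphi,\psi$ supported on a common block, $\|\varphi\|_2\le1$, $\|\varphi-\psi\|_2\le\frac12$ and $|R|\le1$. Then $(\mathcal Z,\Theta)$ is an $s$-sparse model.

We use one of two parameter settings.

- **Cube setting:** the cube carrier, $p=\frac14$, $\mu^2=1/(4N\sqrt D)$ and $q=0$.
- **Flat setting:** the flat carrier, $p=D/(16N)$ and $\mu^2=D^{-3/2}$. Here $q=\frac14\wedge\varepsilon^2$ if that number is at least $p$, and $q=0$ otherwise.

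In both settings $p\le\frac14$ and $\mu^2\le\frac18\wedge\frac1D$. Put $\iota=1$ if $q>0$, and $\iota=0$ otherwise.

**Step 2: one block.** Fix a block with parameters $\sigma,\beta$. Draw independent uniform signs $\xi_+,\xi_-$ and an independent carrier $U$. Write $\Xi=\xi_+e_++\xi_-e_-$. Independently choose one of four cases, which defines a vector $\zeta\in\mathbb R^{d_1}$:

| Case | Probability | $\zeta$ |
|---|---|---|
| background | $1/2$ | $\sqrt{2d_1\omega}$ times a uniformly chosen coordinate vector |
| rare | $p$ | $\xi_{-\sigma}U-\iota\mu\,\Xi$ |
| balancing | $q$ | $(p\mu/q)\,\Xi$ |
| empty | $1/2-p-q$ | $0$ |

In every case $\|\zeta\|_2^2\le5$. The background case gives $\Sigma:=\mathbb E[\zeta\zeta^\top]\succeq\omega I$. The multiples of $\Xi$ in the rare and balancing cases cancel in expectation against either sign, so

$$\mathbb E[\zeta\xi_\sigma]=0,\qquad\mathbb E[\zeta\xi_{-\sigma}]=p\mu\beta.\tag{B.5}$$

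Let $v=\beta+\iota e_{-\sigma}$, so that $v^\top\beta=1$. We bound $v^\top\Sigma v$ as follows.

- In the cube setting, it is at most $\omega+\frac14(\mu^2+1/D)\le3/D$.
- In the flat setting with $q=0$, it equals $\omega+p\mu^2$.
- In the flat setting with $q>0$, we have $v^\top\zeta=0$ in the rare case. So it equals $2\omega+p^2\mu^2/q$.

Let $\Gamma=3/D$ in the cube setting, and $\Gamma=2\omega+p^2\mu^2/(p\vee q)$ in the flat setting. Define $t>0$ by $t^2=p^2\mu^2/(2\Gamma)$. By Cauchy–Schwarz,

$$2t^2\le\big\|\mathbb E[\zeta\xi_{-\sigma}]\big\|_{\Sigma^{-1}}^2\le1.\tag{B.6}$$

In the cube setting, (B.4) gives $t^2=\sqrt D/(384N)\ge c(a\wedge1)$.

In the flat setting, $p^2\mu^2=\sqrt D/(256N^2)$ and $N\omega=50n\nu$. So (B.4) gives

$$t^2\ge\frac16\min\Big\{\frac{p^2\mu^2}\omega,\ p\vee q\Big\}\ge c\min\Big\{\frac{a\wedge1}{n\nu},\ 1,\ \varepsilon^2+\frac dn\Big\}.$$

Choose the setting with the larger $t$. Then $t^2\ge c\,r_\star$.

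**Step 3: the observations.** To generate an observation, choose a block uniformly, and draw $(\zeta,\xi_+,\xi_-)$ for it. Put $y=(\xi_--\xi_+)/2$, and toss a fair coin. Within the chosen block, with the leading coordinate written first, set

$$\begin{aligned}
\text{heads:}\quad&\varphi=\tfrac15(0,\zeta),&&\psi=\tfrac15(y,t\zeta),&&R=\tfrac1{10}(\xi_++\xi_-);\\
\text{tails:}\quad&\varphi=\tfrac15(y,0),&&\psi=\tfrac15(0,-\zeta),&&R=0.
\end{aligned}$$

Since $t\le1$, we have $\|\varphi-\psi\|_2\le\sqrt6/5<\frac12$. So the triple lies in $\mathcal Z$.

The residual $u_{\theta^*}$ is $\xi_\sigma/5$ on heads and zero on tails. By (B.5), $A\theta^*=b$.

If $q=0$, then $\xi_\sigma$ is independent of $\zeta$, so $B(\theta^*)=0$. If $q>0$, only the rare and balancing cases contribute to $\mathbb E[u_{\theta^*}\mid\varphi]$. Then $B(\theta^*)^2\le(p+q)/50\le\varepsilon^2$.

The matrices $C$ and $A$ are block diagonal. Since $\mathbb Ey^2=\frac12$, their blocks are, respectively,

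$$\frac1{50J}\begin{pmatrix}\frac12&0\\0&\Sigma\end{pmatrix}\qquad\text{and}\qquad\frac1{50J}\begin{pmatrix}0&-\mathbb E[\zeta y]^\top\\\mathbb E[\zeta y]&t\Sigma\end{pmatrix}.$$

As $\omega\le\frac12$, we get $C\succeq\nu I$. The corresponding block of $C^{-1/2}AC^{-1/2}$ is

$$\begin{pmatrix}0&-h^\top\\h&tI\end{pmatrix},\qquad h=\sqrt2\,\Sigma^{-1/2}\mathbb E[\zeta y].$$

By (B.5) and (B.6), $\|h\|_2\ge t$. On the plane spanned by the leading coordinate and $h$, this matrix has determinant $\|h\|_2^2$ and norm at most $2\|h\|_2$. On the orthogonal complement it is $tI$. Hence $\Lambda\ge t/2$, which proves the first property.

**Step 4: the signs cannot be recovered.** Draw the $\sigma_j$ uniformly and the $\beta_j$ as in Lemma 2.3.1, all independently. Fix a block $j$.

Condition on all block choices, coins, cases, signs $\xi_\pm$ and background vectors, and on everything in the other blocks. The law of this information does not depend on $(\sigma_j,\beta_j)$. Let $k$ be the number of rare draws in block $j$, so that $\mathbb Ek=pN$.

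The only data left are the $k$ vectors $\xi_{-\sigma_j,i}U_i$. Under either value of $\sigma_j$, these are carrier draws multiplied by fixed signs. Both conditional laws are therefore close to the same sign-symmetric law.

In the cube setting, Lemma 2.3.1 bounds the total variation between the data under $\sigma_j=1$ and under $\sigma_j=-1$ by

$$2pN\mu^2\sqrt D=\tfrac18.$$

In the flat setting, the bound is

$$\mathbb P(k>D/2)+2pN\big(\mu^2\sqrt D+e^{-D/2}\big)\le\tfrac18+\tfrac18\big(1+De^{-D/2}\big)\le\tfrac12.$$

Let $\hat\theta_{j,0}$ be an estimator's entry at the leading coordinate of block $j$. In both settings, $\mathbb P(\sigma_j\hat\theta_{j,0}\le0)\ge\frac14$. Moreover,

$$\|\hat\theta-\theta^*\|_C^2\ge\frac1{100J}\sum_{j=1}^J(\hat\theta_{j,0}-\sigma_j)^2.$$

So the risk averaged over the family is at least $1/400$, which proves the second property. If $s=1$, then $J=1$, and the last claim follows from the same two inequalities. □

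*Proof of Proposition 2.3.3.* Use the model of Step 1 with a single block, whose leading coordinate vector is $e_0$. Let $\sigma$ be an unknown sign, and put $t^2=1\wedge\kappa\varepsilon^2$. With $\Xi$ and $y$ as above, an observation is drawn as follows, and unspecified entries are zero.

- With probability $\frac12$, $\varphi$ is $\sqrt{2d\nu}$ times a uniformly chosen coordinate vector.
- With probability $\frac14$, $\varphi=2\sqrt\nu\,\Xi$, $\psi=tye_0/5$ and $R=t(\xi_++\xi_-)/10$.
- With probability $\frac1{4n}$, $\varphi=e_\sigma/2$.
- Otherwise the triple is zero.

These triples lie in $\mathcal Z$. The matrix $C$ is diagonal and at least $\nu I$. Its entry at $e_\sigma$ is $2\nu+1/(16n)$, and its entry at $e_{-\sigma}$ is $2\nu$. Writing $\theta_0=e_0^\top\theta$, we find

$$L(\theta)^2=\frac{t^2}{400}\left[\frac{(1+\sigma\theta_0)^2}{2+1/(16n\nu)}+\frac{(1-\sigma\theta_0)^2}2\right].$$

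Thus $L(\sigma e_0)^2\le t^2/\kappa\le\varepsilon^2$, while $\sigma\theta_0\le0$ implies $L(\theta)^2\ge t^2/800$.

The sample depends on $\sigma$ only if the third case occurs, which has probability at most $\frac14$. For uniform $\sigma$, every estimator therefore has $\sigma\hat\theta_0\le0$ with probability at least $\frac38$. □

*Proof of Theorem 1.2.1.* For the upper bounds, take $\delta=1/n$ in Theorems 2.2.4 and 2.2.5. Since $L\le3$ on $\Theta$, each failure event contributes at most $9/n$, and $1/n\le a\wedge(d/n)$. For $\mathcal R$, use the estimator with the better bound. For $\mathcal R'$, use $\hat\theta_{\rm sp}$.

The lower bound for $\mathcal R$ follows from Theorem 2.3.2 and (1.3). For $\mathcal R'$, combine $\mathcal R'(\varepsilon)\ge\mathcal R(3)\ge c(1\wedge\kappa a)$ with Proposition 2.3.3. □

## B.4 Reinforcement learning

*Proof of Corollary 3.1.1.* The upper bounds follow from the formulation in Section 3.1. For the lower bounds, we realize each law of Section B.3 as a Markov reward process.

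Let $\mathcal B$ be the set of vectors of Euclidean norm at most one that are supported on a single block. Take the state space $\{0,1\}\times\mathcal B$ and the feature map $\phi(i,v)=v$. Neither depends on the unknown parameters. Every $\theta^*$ of the construction is $s$-sparse and has $\sup_x|V_{\theta^*}(x)|\le1$.

Map a triple to the transition with reward $R$ and

$$X=(0,\varphi),\qquad X'=\big(1,(\varphi-\psi)/\gamma\big).$$

The state $X'$ is valid because $\|\varphi-\psi\|_2\le\frac12\le\gamma$. Let $\rho$ be the law of $X$. On a set of full $\rho$-measure in $\{0\}\times\mathcal B$, let the transition kernel be the conditional law of $(R,X')$ given $X$. Make every other state $x$ absorbing, with reward $(1-\gamma)V_{\theta^*}(x)$.

The transition and the triple determine each other, and $A$, $b$ and $C$ are unchanged. Since $X$ and $\varphi$ also determine each other, the Bellman error equals $B$. If $B(\theta^*)=0$, choose the full-measure set so that $\mathbb E[u_{\theta^*}\mid X]=0$ throughout it. Then $TV_{\theta^*}=V_{\theta^*}$ at every state, so $V_{\theta^*}$ is the value function. □

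*Proof of Corollary 3.2.1.* We have $\|V_\theta-V_{\theta^*}\|_\rho=\|\theta-\theta^*\|_C$. The upper bound follows from (1.3) and Corollary 3.1.1. If $\Lambda_0^2\le c\,r_\star$, the class contains the processes built from Theorem 2.3.2, which gives the lower bound. □
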